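\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\vf}{v_{\rightarrow}}
\newcommand{\vb}{v_{\leftarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Oracle Complexity of Max-Plus Methods]{The Oracle Complexity of Max-Plus Methods for Control Problems with Lipschitz Data and Strongly Concave Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite horizon deterministic optimal control problems in dimension $d$, with time independent Lipschitz data, whose forward and backward value functions are both strongly concave and semiconvex. Akian, Gaubert and Liu gave the bound $O(C^d/\varepsilon)$ for solving such problems with precision $\varepsilon$, when an oracle solves control problems of short horizon exactly. We show that, for large $d$ and small $\varepsilon$, every randomized algorithm needs $C_1^d\log(1/\varepsilon)$ oracle calls to approximate the optimal value, where $C_1>1$. Here the horizon of the oracle is a sufficiently small constant and the bound on the data is a sufficiently large constant, both independent of $d$ and $\varepsilon$. The basis and test functions may be arbitrary, and the condition number of the value functions may be any fixed number greater than one. Conversely, if the optimal trajectory stays away from the boundary, as it does in our examples, a multi-level method needs only $C_2^d\log(1/\varepsilon)$ calls. This determines the complexity up to the base of the exponential.
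\end{abstract}

\maketitle

\section{Introduction}

We study the cost of finding the global optimum of a deterministic optimal control problem with finite horizon. Dynamic programming leads to a Hamilton-Jacobi-Bellman (HJB) equation, and discretizing this equation on a grid has a cost exponential in the dimension $d$ of the state. Max-plus methods \cite{FM00,AGL08} work with a family of basis functions instead. The finite element version \cite{AGL08} accesses the data through control problems of short horizon, in which a test function and a basis function serve as initial and final rewards.

Akian, Gaubert and Liu \cite{AGL23} use the forward and backward value functions together, to concentrate the basis functions near the optimal trajectory. They assume that both functions are strongly concave and semiconvex, and they count each short horizon problem as one call to an oracle. Their Theorem~5.2 gives a complexity $O(C^d/\varepsilon)$ for a precision $\varepsilon$. Under these assumptions, the optimal value is the maximum of a smooth and well conditioned concave function, namely the sum of the two value functions. One could therefore suspect that the factor $C^d$ is only due to the use of grids. Indeed, dimension-free bounds are known for dual dynamic programming on convex problems \cite{BGLM26}, and a recent grid-free max-plus method has been run in dimension $200$ \cite{AGLQ26}.

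The lower bounds that we know do not decide this question. Gaubert, McEneaney and Qu \cite{GMQ11} showed that the number of quadratic basis functions needed to approximate a smooth value function on the whole domain is in general of order $\varepsilon^{-d/2}$. The method of \cite{AGL23} avoids such a global approximation. The exponential bounds of \cite{ZS22} concern particular dual dynamic programming algorithms. Bounds valid for all algorithms were obtained in \cite{CT89}, and in \cite{Bel26} for the value at a single state. They allow only pointwise access to the data, and impose no concavity. The bound of \cite[Prop.~5.2]{SNSW20} involves convex value functions, but on the state space $\{0,1\}^d$, and again for pointwise access.

In this paper, we show that the factor $C^d$ cannot be removed, and that the factor $1/\varepsilon$ cannot be reduced below $\log(1/\varepsilon)$. For large $d$ and small $\varepsilon$, every randomized algorithm needs $C_1^d\log(1/\varepsilon)$ calls to approximate the optimal value, even if it chooses arbitrary basis and test functions adaptively (Theorem~\ref{th-lower}). Our examples are time independent, and the Hessians of both value functions are as close as we wish to $-\mathrm{Id}$. The bounds on the data and the small horizon allowed to the oracle do not depend on $d$ or $\varepsilon$. We also prove an upper bound $C_2^d\log(1/\varepsilon)$ when the optimal trajectory stays away from the boundary (Theorem~\ref{th-upper}). As in the standing assumptions of \cite{AGL23}, the data are only required to be Lipschitz. We take the oracle as given, and we do not claim that the short horizon problems of our examples are convex.

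The usual device of hiding a small bump in the reward fails here, for two reasons. First, the gradient of a well conditioned concave function points towards its maximizer. So the value functions must depend on the hidden information on a large set, whereas the data may depend on it only on an exponentially small set. Second, the oracle optimizes over the whole space, and can detect an isolated bump in one call. We deal with the first difficulty by constructing exponentially many pairs of moving fronts, each of which solves one common pair of HJB equations outside a small set. We deal with the second by adding random rewards, which matter over a short horizon and cancel over the full horizon.

Some of the tools are classical. Nearly orthogonal vectors were used in \cite{WAS21} to hide an optimal action in a problem with structured value functions. Logarithmic factors are obtained from nested rescaled instances in \cite{NY83}. Our random rewards are built from total derivatives, as in potential-based reward shaping \cite{NHR99}. The upper bound is a variant of the multi-level method of \cite{AGL23}, whose introduction already anticipates a cost linear in the number of bits of precision.

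\section{Optimal control problem, regularity assumptions, oracle model}

We consider the problem
\begin{equation}\label{problem}
v^*=\sup\Big\{\phi_0(x(0))+\int_0^T\ell(x(t),u(t))\,dt+\phi_T(x(T))\Big\},
\end{equation}
subject to $\dot x=f(x,u)$, $x(t)\in X\subset\R^d$ and $u(t)\in U$, with measurable controls. The forward value function $\vf^t(x)$ is the supremum of $\phi_0(x(0))+\int_0^t\ell$ over the trajectories with $x(t)=x$. The backward value function $\vb^t(x)$ is the supremum of $\int_t^T\ell+\phi_T(x(T))$ under the same condition. Thus $v^*=\sup_X(\vf^t+\vb^t)$ for every $t$.

All norms are Euclidean, and derivatives are measured in operator norm. Fix $R\geq1$ and $0<\mu<\alpha$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] We have $T\leq R$, the set $U$ is compact, and $X$ is compact and convex with diameter at most $R$. The maps $f,\ell,\phi_0,\phi_T$ are bounded by $R$ and $R$-Lipschitz.
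\item[(ii)] For every $t\in[0,T]$, each function $v\in\{\vf^t,\vb^t\}$ is finite and $R$-Lipschitz, $v+\frac\mu2|\cdot|^2$ is concave, and $v+\frac\alpha2|\cdot|^2$ is convex.
\item[(iii)] There is an optimal trajectory which stays at distance at least $1/R$ from $\partial X$.
\end{enumerate}
\end{assumption}

Items (i) and (ii) are a quantitative form of the standing assumptions and of Assumptions~5.1 and~5.3 of \cite{AGL23}. Item (iii) is an addition. It is used for the upper bound, and it makes the lower bound stronger.

For functions $z,w:X\to\R\cup\{-\infty\}$ that are bounded above, let
\[
\langle z,S^\delta w\rangle=\sup\Big\{z(x(0))+\int_0^\delta\ell(x(t),u(t))\,dt+w(x(\delta))\Big\}.
\]
Here $S^\delta$ is the Lax-Oleinik semigroup. These numbers are the entries of the max-plus stiffness matrix, and Assumption~5.2 of \cite{AGL23} grants them for strongly concave $z,w$ and small $\delta$. We allow more general calls.

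\begin{definition}
Fix $\bar\delta>0$. An algorithm knows $R,\mu,\alpha,X,U,T,\phi_0,\phi_T$. An \emph{oracle call} returns exactly either $\langle z,S^\delta w\rangle$, for any chosen $z,w$ and $\delta\leq\bar\delta$, or $(f(x,u),\ell(x,u))$, for any chosen $(x,u)$. Calls may be adaptive, and all other computations are free. We denote by $\mathcal C(d,\varepsilon)$ the least $Q$ such that some randomized algorithm making at most $Q$ calls returns $v^*$ within $\varepsilon$, with probability at least $2/3$, on every problem satisfying Assumption~\ref{ass}.
\end{definition}

\section{A Multi-Level Family of Control Problems}\label{sec-construction}

Let $d\geq4$ and $n=d-2$, and let $m\geq1$ be a number of levels. Fix a sufficiently small $\eta>0$, and set
\[
\theta=\eta^4,\qquad s=\theta^2,\qquad q=\lceil200/\theta^2\rceil .
\]
In Sections~\ref{sec-construction} and~\ref{sec-values}, $O(\cdot)$ hides absolute constants. The words ``constant'' and ``bounded'' allow a dependence on $\eta$, but never on $d$, on $m$, or on the member of the family. We denote by $\chi(y)$ a fixed smooth function of $|y|^2$ with values in $[0,1]$, equal to $1$ for $|y|\leq1$ and to $0$ for $|y|\geq2$.

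The construction has three steps. The first two use a state $y\in\R^n$ and an auxiliary time $\tau\in[-2,2]$. The superscripts $+$ and $-$ refer to the forward and backward directions.

\medskip
\noindent\textit{Step 1. A single level.}
Choose unit vectors $e_i^+,e_i^-\in\R^n$, $i\in I$, such that
\begin{equation}\label{code}
e_i^+\cdot e_j^-=0\ \text{ for all }i,j,\qquad
|e_i^\pm\cdot e_j^\pm|\leq\theta^3\ \text{ for }i\neq j,\qquad
|I|=\big\lfloor e^{\theta^6\lfloor n/2\rfloor/4}\big\rfloor .
\end{equation}
By Hoeffding's inequality and a union bound, normalized random sign vectors in two orthogonal copies of $\R^{\lfloor n/2\rfloor}$ have these properties with positive probability. Let $\pi_i(y)$ be the norm of the projection of $y$ on the span of $e_i^+,e_i^-$, and define
\[
Z_i^j=\{y\mid |y|\leq4+j\theta/8,\ \pi_i(y)\geq\theta-j\theta/8\},\qquad j=0,\dots,4.
\]
The set $Z_i^{j+1}$ contains all points within distance $\theta/8$ of $Z_i^j$.

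Let $\psi$ be a smooth convex function with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1/2,\infty)$. Put $p(\tau)=\psi'(1+\tau)$, so that $p=1$ on $[-1/2,\infty)$. Define
\begin{align*}
h_i^\pm(y,\tau)&=1\pm\tau+y\cdot e_i^\pm-|y|^2/2,\\
\Theta(\tau)&=\eta\psi(1+\tau)+\eta^2p(\tau)^2/4+\eta^3(4-\tau^2),\\
G_i^\pm(y,\tau)&=\eta\psi(h_i^\pm(y,\tau))-\Theta(\pm\tau)\chi(y),\\
P_i^\pm(y,\tau)&=\eta p(\pm\tau)\,y\cdot e_i^\pm-\eta^2p(\pm\tau)^2/4,\\
c_i(\tau)&=\tfrac\eta2\big(p(\tau)e_i^++p(-\tau)e_i^-\big).
\end{align*}
The function $G_i^+$ describes a front expanding from $e_i^+$ in forward time, and $G_i^-$ a front expanding from $e_i^-$ in backward time. We make them affine near the curve $c_i$ by setting
\[
g_i^\pm=G_i^\pm+\chi\big(10(y-c_i)/\eta\big)\,(P_i^\pm-G_i^\pm),
\qquad F_{ij}=-|y|^2+g_i^++g_j^- .
\]

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item[(i)] No point belongs to more than $q$ of the sets $Z_i^4$.
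\item[(ii)] The ball $|y-c_i|\leq\eta/5$ is contained in $Z_i^0\cap\{|y|\leq\eta\}$, and $g_i^\pm=G_i^\pm$ outside it. For $|y-c_i|\leq\eta/10$, we have $g_i^\pm=P_i^\pm$ and $F_{ii}=-|y-c_i|^2$.
\item[(iii)] The function $g_i^\pm$ vanishes for $|y|\geq4$ and for $\tau=\mp2$. Its derivatives of order at most two are bounded, and $\nabla_y^2g_i^\pm=O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $y\in Z_i^4$ for all $i\in J$. The Gram matrix of the vectors $e_i^\pm$, $i\in J$, has norm at most $1+|J|\theta^3$. Hence $|J|\theta^2/4\leq25(1+|J|\theta^3)$, which gives $|J|\leq q$ when $\theta\leq1/200$.

(ii) One of $p(\tau),p(-\tau)$ equals $1$, so $\eta/2\leq\pi_i(c_i)=|c_i|\leq\eta/\sqrt2$. This gives the inclusion. Moreover, $P_i^++P_i^-=2y\cdot c_i-|c_i|^2$.

(iii) We have $h_i^\pm<0$ if $|y|\geq4$ or $\tau=\mp2$, and $\Theta(-2)=p(-2)=0$. This proves the vanishing. The chain rule gives the boundedness, and $\nabla_y^2G_i^\pm=O(\eta)$. At $y=0$, the difference $P_i^\pm-G_i^\pm$ has value $\eta^3(4-\tau^2)$ and zero gradient. On $|y|\leq\eta$, it is therefore $O(\eta^3)$ with gradient $O(\eta^2)$, and so $\nabla_y^2g_i^\pm=O(\eta)$.
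\end{proof}

The next result is the central one in the construction. It provides an optimal velocity for the forward function of index $a$. Outside $Z_a^0\cup Z_i^0$, this velocity is also compatible with both functions of index $i$, so its presence in the system does not reveal $a$.

\begin{proposition}\label{prop-front}
There is a constant $K\geq3$ with the following property. For every $a\in I$ and every $(y,\tau)$, there is a vector $V$ with $|V|\leq K$ such that the operator $D=\partial_\tau+V\cdot\nabla_y$ satisfies, at $(y,\tau)$:
\begin{enumerate}
\item[(i)] $DF_{aa}\leq0$;
\item[(ii)] if $i\neq a$ and $y\notin Z_a^0\cup Z_i^0$, then $DF_{ai}\leq0$, and $(D+\beta)(g_a^+-g_i^+)\leq0$ for all $|\beta|\leq1/12$.
\end{enumerate}
Moreover, $V=0$ if $|y|>4$, and $V=c_a'(\tau)$ if $|y-c_a|\leq\eta/10$.
\end{proposition}

\begin{proof}
In the two cases of the last sentence, the claims follow from Lemma~\ref{lem-basic}. At any other point of $Z_a^0$, only (i) is required. The function $F_{aa}(\cdot,\tau)$ has Hessian at most $-\mathrm{Id}$ and is maximal at $c_a$, so $|\nabla F_{aa}|\geq\eta/10$ at such a point. We take the bounded vector $V=-\partial_\tau F_{aa}\nabla F_{aa}/|\nabla F_{aa}|^2$.

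Suppose now that $|y|\leq4$ and $y\notin Z_a^0$, and take
\[
V=-2e_a^++y/32 .
\]
Let $i$ be such that $y\notin Z_i^0$, possibly with $i=a$. Near $(y,\tau)$, we have $g_a^\pm=G_a^\pm$ and $g_i^\pm=G_i^\pm$. Since $\pi_a(y),\pi_i(y)<\theta$, we get $V\cdot y=|y|^2/32+O(\theta)$ and, by \eqref{code},
\begin{align*}
Dh_a^+&=-1-|y|^2/32+O(\theta),\\
Dh_i^-&=-1-|y|^2/32+O(\theta),\\
Dh_i^+&=1-|y|^2/32+O(\theta)\qquad\text{if }i\neq a.
\end{align*}
In particular $Dh_a^+\leq-1/3$, and $Dh_i^+\geq1/3$ for $i\neq a$. Each of these functions $h$ is at most $4$, so $0\leq\psi(h)\leq4\psi'(h)$ by convexity. Hence
\[
(D+\beta)\psi(h_a^+)\leq0\leq(D+\beta)\psi(h_i^+)\qquad(i\neq a,\ |\beta|\leq1/12),
\]
which is the last inequality in (ii).

Next, $\psi'(h_a^+)=p(\tau)+O(\theta+|y|^2)$ and $\psi'(h_i^-)=p(-\tau)+O(\theta+|y|^2)$. Also, $1-\chi$ and $\nabla\chi$ are $O(|y|^2)$. Therefore
\begin{align*}
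DF_{ai}&=-\frac{|y|^2}{16}-\eta p(\tau)-\eta p(-\tau)-\Theta'(\tau)+\Theta'(-\tau)+O(\theta+\eta|y|^2)\\
&=-\frac{|y|^2}{16}-2\eta p(\tau)-\frac{\eta^2}2(pp')(\tau)+\frac{\eta^2}2(pp')(-\tau)+4\eta^3\tau+O(\theta+\eta|y|^2).
\end{align*}
The first term absorbs $O(\eta|y|^2)$. If $\tau\leq-1/2$, then $p'(-\tau)=0$, and $DF_{ai}\leq-2\eta^3+O(\eta^4)$. If $\tau\geq-1/2$, then $p(\tau)=1$, and $DF_{ai}\leq-2\eta+O(\eta^2)$. Both bounds are negative.
\end{proof}

\medskip
\noindent\textit{Step 2. Nested levels and masks.}
Choose smooth functions $b_i,\tilde b_i:\R^n\to[0,1]$ such that $b_i$ equals $1$ on $Z_i^0$ and is supported in $Z_i^1$, and $\tilde b_i$ equals $1$ on $Z_i^2$ and is supported in $Z_i^3$. We take products of a function of $|y|^2$ and a function of $\pi_i(y)^2$, so their derivatives are bounded. Put $g_0^\pm=\eta(2\pm\tau)\chi(y)$, where $0\notin I$. Fix a constant $\Lambda\geq1$ such that
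\begin{equation}\label{Lambda}
|(\partial_\tau+V\cdot\nabla_y+\beta)g_i^\pm|\leq\Lambda/2
\qquad(i\in I\cup\{0\},\ |V|\leq K,\ |\beta|\leq1/12).
\end{equation}
Fix also a constant $\epsilon_1>0$ such that $\epsilon_1(K|\nabla\tilde b_i|+1)\leq1$ and $q\epsilon_1|\nabla^2\tilde b_i|\leq\eta$.

Let $\M$ be a finite set of smooth functions on $[-2,2]$, called \emph{masks}, which contains $0$ and is stable under $\varphi\mapsto-\varphi(-\,\cdot)$. We require that
\[
\varphi(\pm2)=0,\qquad|\varphi|\leq\epsilon_1,\qquad|\varphi'|\leq3\Lambda\qquad(\varphi\in\M),
\]
and that on every subinterval of length at most $\delta_1$, some mask has derivative identically $3\Lambda$. Such a set exists, with constant cardinality, if $\delta_1$ is a small constant. Indeed, take finitely many intervals of length $2\delta_1$ such that each of these subintervals lies in one of them. For each interval, let $\varphi'$ be a narrow bump equal to $3\Lambda$ on it, minus a disjoint bump with the same integral over $[-2,2]$.

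A member of our family is specified by indices $a_1,\dots,a_m\in I$, by masks $\varphi_{k,i}\in\M$ ($k\leq m$, $i\in I$) with $\varphi_{k,a_k}=0$, and by a bit $\varsigma\in\{0,1\}$. Define local coordinates
\[
y_1=y,\qquad y_{k+1}=(y_k-c_{a_k}(\tau))/s .
\]
Since $\pi_i(c_a)\leq\eta\theta^3$ for $i\neq a$, Lemma~\ref{lem-basic}(ii) gives
\begin{equation}\label{nest}
|y_{k+1}|\leq12\ \Longrightarrow\
|y_k-c_{a_k}|<\eta/10,\quad|y_k|\leq1,\quad
y_k\in Z_{a_k}^0\setminus\bigcup_{i\neq a_k}Z_i^4 .
\end{equation}
The \emph{depth} of $(y,\tau)$ is the largest $l\leq m+1$ with $|y_l|\leq6$, or $1$ if there is none. Set
\begin{equation}\label{g}
g^\pm(y,\tau)=\sum_{k=1}^ms^{2k-2}\Big(g_{a_k}^\pm(y_k,\tau)\pm\sum_{i\in I}\varphi_{k,i}(\tau)\tilde b_i(y_k)\Big)
+\varsigma s^{2m}g_0^\pm(y_{m+1},\tau).
\end{equation}
This function vanishes for $|y|\geq5$ and for $\tau=\mp2$.

For a control $u\in\R^n$ with $|u|\leq1$, define velocities by
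\[
f_{m+1}=Ku,\qquad f_k=\big(1-\chi(y_{k+1}/6)\big)Ku+\chi(y_{k+1}/6)\big(c_{a_k}'(\tau)+sf_{k+1}\big).
\]
By induction, $|f_k|\leq K$. From now on, $D=\partial_\tau+f_1\cdot\nabla_y$. If $|y_k|\leq6$, then $\chi(y_j/6)=1$ for all $j\leq k$ by \eqref{nest}. So
\begin{equation}\label{speed}
Dy_k=f_k\qquad\text{whenever }|y_k|\leq6 .
\end{equation}

For $|\beta|\leq1/12$, let $D_k=\partial_\tau+f_k\cdot\nabla+\beta$, acting on functions of $(y_k,\tau)$. With all functions evaluated at $(y_k,\tau)$, put
\begin{equation}\label{Gammak}
\Gamma_k^\pm=\min_{i\in I}\big\{\pm D_kg_i^\pm+\Lambda\mathbf 1_{i\neq a_k}(b_i+b_{a_k})\big\}+\sum_{i\in I}D_k(\varphi_{k,i}\tilde b_i),\qquad k\leq m.
\end{equation}
Outside $Z_{a_k}^1$, this minimum equals $\min_i\{\pm D_kg_i^\pm+\Lambda b_i\}$, in which $a_k$ plays no special role. Finally, let $\Gamma_{m+1}^\pm=\pm\varsigma D_{m+1}g_0^\pm$ and $K_1=12q\Lambda$, and put
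\[
\Gamma^\pm=\sum_{k=1}^{m+1}s^{2k-2}\Gamma_k^\pm-K_1(1+\beta\tau).
\]
By \eqref{Lambda} and Lemma~\ref{lem-basic}(i), $|\Gamma_k^\pm|\leq5q\Lambda$. Using this bound, then taking $i=a_k$ in \eqref{Gammak} and applying \eqref{speed}, we obtain
\begin{equation}\label{Gamma}
-2K_1\leq\Gamma^\pm\leq0,\qquad\Gamma^\pm\leq\pm(D+\beta)(g^\pm\mp K_1\tau).
\end{equation}

\begin{lemma}\label{lem-regular}
The derivatives of $g^\pm$ of order at most two are bounded, and $\nabla_y^2g^\pm=O(\eta)$. The maps $f_1$ and $\Gamma^\pm$ have bounded Lipschitz constants in $(y,\tau,u,\beta)$.
\end{lemma}

\begin{proof}
The first and second derivatives of $y_k$ in $(y,\tau)$ are $O(s^{1-k})$. Near a point of depth $l$, the terms $k>l$ of \eqref{g} vanish. By \eqref{nest}, the terms $k<l$ equal $s^{2k-2}P_{a_k}^\pm(y_k,\tau)$. These are affine in $y$, and their derivatives of order at most two are $O(s^{k-1})$. The term $k=l$ has bounded derivatives of order at most two, and its Hessian in $y$ is $O(\eta)$. Summing gives the first claim.

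Where the derivative of $\chi(y_{k+1}/6)$ is nonzero, we have $f_{k+1}=Ku$ locally, by \eqref{nest}. So the Lipschitz constants $L_k$ of the maps $f_k$ satisfy $L_k\leq\max(Cs^{-k},C+sL_{k+1})$ for a constant $C$. Hence $s^kL_k$ is bounded. Now $\Gamma_k^\pm$ is a function of $(y_k,\tau,f_k,\beta)$ with bounded Lipschitz constant. The Lipschitz constant of $s^{2k-2}\Gamma_k^\pm$ is thus at most a constant times $s^k$, which is summable.
\end{proof}

\begin{proposition}\label{prop-nested}
For every $(y,\tau)$, there is a control $u$, equal to $0$ if $|y|>6$ or $|y_{m+1}|\leq6$, such that
\begin{align}
\Gamma^+&=(D+\beta)(g^+-K_1\tau)&&\text{for all }|\beta|\leq1/12,\label{tight}\\
\Gamma^+-\Gamma^-&\leq D|y|^2&&\text{for }\beta=0.\label{cross}
\end{align}
\end{proposition}

\begin{proof}
Let $l$ be the depth. If $l=m+1$, take $u=0$. Otherwise, let $V$ be given by Proposition~\ref{prop-front} for $a_l$ at $(y_l,\tau)$, and choose $u$ such that $f_l=V$. This is possible for the following reason. With $\bar\chi=\chi(y_{l+1}/6)$, we have $f_{l+1}=Ku$, and so
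\[
f_l=\bar\chi c_{a_l}'+(1-\bar\chi+s\bar\chi)Ku .
\]
Either $\bar\chi=0$, or $V=c_{a_l}'$ by \eqref{nest}. In both cases the solution satisfies $|u|\leq1$.

For $k>l$, we have $\Gamma_k^\pm=0$, and the $k$-th term of \eqref{g} vanishes locally. For $k\leq\min(l,m)$, the bound \eqref{Lambda} shows that an index $i\neq a_k$ with $y_k\in Z_{a_k}^0\cup Z_i^0$ can be removed from the minimum in \eqref{Gammak}. If $k<l$, this leaves only $a_k$. If $k=l\leq m$, Proposition~\ref{prop-front}(ii) applies to the remaining indices $i\neq a_l$, so the minimum for the sign $+$ is attained at $a_l$. This proves \eqref{tight}.

In $\Gamma^+-\Gamma^-$, the masks and the terms in $K_1$ cancel. For $k<l$, the identity
\[
-|y_k|^2+(g_{a_k}^++g_{a_k}^-)(y_k,\tau)=-s^2|y_{k+1}|^2
\]
holds locally. Let $\beta=0$ and $l\leq m$, and let $i$ be a remaining index attaining the minimum in $\Gamma_l^-$. Telescoping gives
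\[
\Gamma^+-\Gamma^--D|y|^2\leq s^{2l-2}D_lF_{a_li}\leq0 .
\]
If $l=m+1$, the left side equals $\varsigma s^{2m}\partial_\tau(g_0^++g_0^-)=0$.
\end{proof}

\medskip
\noindent\textit{Step 3. A time independent problem.}
We now add a clock $\zeta$ to the state. This alone is not enough, because the value functions must also be concave at states reached by starting the clock in the middle of the construction. So we add a second variable $\rho$, which can shrink the whole construction to a point.

Fix the following smooth functions:
\begin{itemize}
\item $r:[0,2]\to[0,1]$, vanishing exactly at $0$ and $2$, equal to $1$ near $1$, with $|r'|\leq2$;
\item $\tau:\R\to[-2,2]$, odd, equal to $2$ on $[1,\infty)$, with $0\leq\tau'\leq3$;
\item $\kappa:[-4,1]\to[0,1]$, concave, with $\kappa(-4)=0$ and $\kappa=1$ on $[-3,1]$;
\item $\lambda:\R\to[-4,1]$, equal to $1$ on $(-\infty,-2]$ and to $-4$ on $[-1,\infty)$.
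\end{itemize}
The horizon is $T=6$. The state $x=(\xi,\rho,\zeta)$ and the control $(u,\nu)$ range over
\[
X=\{\xi\in\R^n\mid|\xi|\leq12\}\times[0,2]\times[-2/\eta,2/\eta],
\qquad U=\{|u|\leq1\}\times[-\tfrac1{48},\tfrac1{48}].
\]
Write $r=r(\rho)$ and $\tau=\tau(\zeta)$, and set
\[
y=\xi/r,\qquad\beta=2rr'\nu,\qquad\gamma=\tau'r^2 .
\]
Note that $|\beta|\leq1/12$. The dynamics are
\begin{equation}\label{dyn}
\dot\xi=\tau'r\,\chi(y/6)\,(f_1+\beta y/2),\qquad\dot\rho=\gamma\nu,\qquad\dot\zeta=\chi(\eta\zeta).
\end{equation}
A dot denotes the derivative along \eqref{dyn}, which is a function of the state and the control. Let $M$, and then $M'$, be large constants, chosen in the next section. For $\lambda\in[-4,1]$, put
\[
\Phi_\lambda=-\tfrac12|\xi|^2-\tfrac M2\rho^2+M\lambda\rho,
\qquad W_\lambda^\pm=\Phi_\lambda+\kappa(\lambda)r^2\big(g^\pm(y,\tau)\mp K_1\tau\big).
\]
The running reward is
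\begin{equation}\label{ell}
\ell=\min_{\pm}\ \min_{\lambda\in[-4,1]}\big\{\pm\dot\Phi_\lambda+\kappa(\lambda)\gamma\Gamma^\pm\big\}.
\end{equation}
Where $r=0$, these formulas are extended by continuity, so that $\dot\xi$, $\dot\rho$ and $\ell$ vanish. The initial and final rewards are
\[
\phi_0(x)=\Psi^+(x,\zeta),\quad\phi_T(x)=\Psi^-(x,-\zeta),\quad\text{where}\quad
\Psi^\pm(x,\sigma)=W^\pm_{\lambda(\sigma)}(x)-\tfrac{M'}2(\sigma+3)^2 .
\]
They are the same for all members of the family. Indeed, $\kappa(\lambda(\zeta))=0$ for $\zeta\geq-1$, whereas $g^+(\cdot,\tau(\zeta))=0$ for $\zeta\leq-1$. The argument for $\phi_T$ is symmetric.

\section{HJB Equations and Value Functions}\label{sec-values}

If $H$ is bounded, Lipschitz, and independent of $y$ for $|y|\geq12$, then $(\xi,r)\mapsto rH(\xi/r)$ is Lipschitz. So Lemma~\ref{lem-regular} shows that \eqref{dyn} and \eqref{ell} have bounded Lipschitz constants. In the same way, $r^2g^\pm(\xi/r,\tau)$ is of class $C^1$ on $X$, with bounded second derivatives in the interior.

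Each component of \eqref{dyn} vanishes on the corresponding part of $\partial X$. Hence $X$ is invariant for all controls, in both directions of time. We have $\frac{d}{dt}r^2=\gamma\beta$ and $\dot\tau=\tau'$, and $\dot y=\tau'f_1$ where $|y|\leq6$. Therefore
\begin{equation}\label{Wdot}
\dot W_\lambda^\pm=\dot\Phi_\lambda+\kappa(\lambda)\gamma\,(D+\beta)(g^\pm\mp K_1\tau).
\end{equation}
We first show that the functions $W_\lambda^\pm$ solve the stationary HJB equations.

\begin{proposition}\label{prop-hjb}
If the constant $M$ is large enough, then for all $x\in X$ and $\lambda\in[-4,1]$,
\[
\max_{(u,\nu)\in U}\big(\ell\mp\dot W_\lambda^\pm\big)=0 .
\]
\end{proposition}

\begin{proof}
The family is invariant under time reversal: change the signs of $t,\zeta,\tau,u,\nu$, exchange $e_i^+$ and $e_i^-$, and replace each mask $\varphi$ by $-\varphi(-\,\cdot)$. This preserves \eqref{dyn} and \eqref{ell} and exchanges the superscripts. So it suffices to treat $W_\lambda^+$.

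The inequality $\ell\leq\dot W_\lambda^+$ follows from \eqref{Gamma}, \eqref{ell} and \eqref{Wdot}. If $\gamma=0$, both sides vanish. Suppose that $\gamma>0$, and take $u$ from Proposition~\ref{prop-nested}. If $M\geq96K_1\max\kappa'$, then \eqref{Gamma} and the intermediate value theorem give $\nu\in[0,1/48]$ such that
\begin{equation}\label{nu}
M\nu+\kappa'(\lambda)\Gamma^+=0 .
\end{equation}

Consider the two families of terms in \eqref{ell} for this control. Since $\Gamma^+\leq0$, the function $\lambda'\mapsto\dot\Phi_{\lambda'}+\kappa(\lambda')\gamma\Gamma^+$ is convex. By \eqref{nu}, it is minimal at $\lambda$, where it equals $\dot W_\lambda^+$ by \eqref{tight}. Since $\nu\geq0$ and $\Gamma^-\leq0$, the function $\lambda'\mapsto-\dot\Phi_{\lambda'}+\kappa(\lambda')\gamma\Gamma^-$ is minimal at $1$. It remains to show that the first minimum does not exceed the second. Their difference, divided by $\gamma$, is
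\[
E=\Big[\Gamma^+-\Gamma^--2\chi(y/6)\,y\cdot(f_1+\beta y/2)\Big]+M(\lambda+1-2\rho)\nu+(1-\kappa(\lambda))|\Gamma^+| .
\]
At $\nu=0$, the bracket is nonpositive by \eqref{cross}, since $f_1=0$ if $|y|>6$. It is Lipschitz in $\nu$, so it is at most $K_2\nu$, for a constant $K_2$ independent of $M$.

If $\lambda\geq-3$, then $\kappa(\lambda)=1$ and $\nu=0$, so $E\leq0$. If $\lambda<-3$, concavity gives $1-\kappa(\lambda)\leq\kappa'(\lambda)$. The last term of $E$ is then at most $M\nu$ by \eqref{nu}, and the middle term is at most $-2M\nu$. Thus $E\leq(K_2-M)\nu\leq0$ for $M\geq K_2$.
\end{proof}

\begin{theorem}\label{th-values}
For suitable constants $M$ and $M'$, every member of the family has the following properties in the coordinates $(\xi,\sqrt M\rho,\sqrt{M'}\zeta)$.
\begin{enumerate}
\item[(i)] For all $t\in[0,T]$, the functions $\vf^t$ and $\vb^t$ have bounded Lipschitz constants, and their Hessians in the interior of $X$ are $-\mathrm{Id}+O(\eta)$.
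\item[(ii)] The optimal value is $v^*=M+4\varsigma\eta s^{2m}$.
\item[(iii)] Items {\rm(i)} and {\rm(iii)} of Assumption~\ref{ass} hold with a constant $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Xi_t$ be the flow of $\dot\zeta=\chi(\eta\zeta)$. We claim that
\begin{equation}\label{values}
\vf^t(x)=\Psi^+\big(x,\Xi_{-t}(\zeta)\big),\qquad\vb^t(x)=\Psi^-\big(x,-\Xi_{T-t}(\zeta)\big).
\end{equation}
Every trajectory reaching $x$ at time $t$ starts with the clock at $\sigma=\Xi_{-t}(\zeta)$. Its reward, including $\phi_0$, is
\[
\Psi^+(x,\sigma)+\int_0^t\big(\ell-\dot W^+_{\lambda(\sigma)}\big).
\]
The integrand is nonpositive by Proposition~\ref{prop-hjb}, and it is uniformly continuous on $X\times U$. Divide $[0,t]$ into short intervals and construct a trajectory backwards from $x$. On each interval, use a constant control for which the integrand vanishes at the right endpoint. The integral tends to $0$ with the length of the intervals. This proves the first formula, and the second is symmetric.

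(i) The Lipschitz bounds follow from \eqref{values}. The map $\sigma(\zeta)=\Xi_{-t}(\zeta)$ satisfies $\sigma=O(1/\eta)$, $\sigma'=1+O(\eta)$ and $\sigma''=O(\eta^2)$. So $\frac12(\sigma+3)^2$ has second derivative $1+O(\eta)$. In the coordinates $(\xi,\rho,\zeta)$, the Hessian of $\vf^t$ is then
\[
\begin{pmatrix}
-\mathrm{Id}+O(\eta)&*&**\\
*&-M+*&**\\
**&**&-M'(1+O(\eta))+**
\end{pmatrix}.
\]
The entries $*$ are bounded independently of $M$ and $M'$, and the entries $**$ are bounded independently of $M'$. Choosing $M$ large, and then $M'$ large, makes the rescaled Hessian $-\mathrm{Id}+O(\eta)$. The same holds for $\vb^t$.

(ii) Near the point where $\rho=1$, $\zeta=0$ and $y_{m+1}=0$, formulas \eqref{values} and \eqref{g} give
\[
\vf^3+\vb^3=M+4\varsigma\eta s^{2m}-s^{2m}|y_{m+1}|^2-M(\rho-1)^2-M'\zeta^2 .
\]
This point is a local maximizer, hence a global one by (i).

(iii) The bounds on the data have already been established. The zero control generates the trajectory $\rho=1$, $\zeta=t-3$, $y_{m+1}=0$. Along it, this is the control chosen in the proof of Proposition~\ref{prop-hjb} for $\lambda=1$, for both signs. Its total reward therefore equals $\vf^3+\vb^3$ at its midpoint, which is $v^*$. Since $|\xi|\leq1$ along it, it stays at distance at least $1$ from $\partial X$.
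\end{proof}

\section{Oracle Analysis and Computational Complexity}

We first describe what a short horizon problem can reveal about the family. Let
\[
\delta_0=\tfrac13\min\big(\delta_1,\theta/(8K)\big),
\]
and call \emph{arc} a state trajectory of duration at most $\delta_0$. Along an arc, $r$ is either always positive or always zero, and $\tau$ ranges over an interval of length at most $\delta_1$.

Fix a member of the family, called the \emph{true problem}, and a level $k\leq m$. For $\varphi\in\M^I$, the \emph{truncated problem} $\Q_k(\varphi)$ is defined by the formulas of Section~\ref{sec-construction}, with the true parameters at the levels $1,\dots,k-1$, and with the replacements
\[
f_k=Ku,\qquad
\Gamma_k^\pm=\min_{i\in I}\{\pm D_kg_i^\pm+\Lambda b_i\}+\sum_{i\in I}D_k(\varphi_i\tilde b_i),\qquad
\Gamma_j^\pm=0\quad(j>k).
\]
It does not depend on $\varsigma$ or on the true parameters at the levels $k,\dots,m$.

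An arc \emph{visits} $i$ if $r>0$ and $y_k\in Z_i^3$ at some time. By \eqref{speed}, in the true and in the truncated problems, $|\dot y_k|\leq3K$ as long as $|y_k|\leq6$. So, if an arc visits some index, the range of $y_k$ along it has diameter at most $\theta/8$. The initial value of $y_k$ then lies in $Z_i^4$ for every visited $i$. By Lemma~\ref{lem-basic}(i), an arc visits at most $q$ indices.

\begin{proposition}\label{prop-arcs}
\begin{enumerate}
\item[(i)] Suppose that an arc of $\Q_k(\varphi)$ does not visit $a_k$, and that $\varphi_i=\varphi_{k,i}$ for every visited $i$. Then it is an arc of the true problem, with the same control and the same running reward.
\item[(ii)] Every arc of the true problem is an arc of some $\Q_k(\varphi)$ with $\varphi_i=\varphi_{k,i}$ for all $i\neq a_k$, for a control whose running reward is at least as large.
\end{enumerate}
\end{proposition}

\begin{proof}
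All these problems coincide where $r=0$, so assume $r>0$. If $y_k\notin Z_{a_k}^1$, then $b_{a_k}(y_k)=0$, and $|y_j|>12$ for all $j>k$ by \eqref{nest}. At such a state, the true dynamics and reward are those of $\Q_k((\varphi_{k,i})_{i\in I})$. Moreover, $\varphi_i$ has no effect outside $Z_i^3$. This proves (i), and also (ii) for the arcs along which $y_k$ avoids $Z_{a_k}^1$.

Along any other true arc, $y_k$ remains in $Z_{a_k}^2$. In the truncated problem, use the control $(f_k/K,\nu)$, where $f_k$ is the true velocity. The cutoffs $\chi(y_j/6)$, $j\leq k$, equal $1$. So the velocities $f_1,\dots,f_k$, the trajectory, and the terms $\Gamma_j^\pm$ with $j<k$ are unchanged.

Choose $\varphi_{a_k}$ with derivative $3\Lambda$ on the range of $\tau$. When passing from the true problem to the truncated one, $s^{2-2k}\Gamma^\pm$ changes in three ways:
\begin{itemize}
\item the new mask adds $3\Lambda+\beta\varphi_{a_k}\geq2\Lambda$;
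\item the minimum decreases by at most $\Lambda$, by \eqref{Lambda};
\item removing the levels $j>k$ costs at most $5q\Lambda s^2/(1-s^2)\leq\Lambda$.
\end{itemize}
So $\Gamma^+$ and $\Gamma^-$ do not decrease. By \eqref{ell}, neither does $\ell$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-lower}
Let $0<\mu<\alpha$. There are positive constants $R_0,\delta_0,d_0,\varepsilon_0$ and $C_1>1$, depending only on $\mu$ and $\alpha$, such that
\[
\mathcal C(d,\varepsilon)\geq C_1^d\log(1/\varepsilon)
\]
whenever $R\geq R_0$, $\bar\delta\leq\delta_0$, $d\geq d_0$ and $\varepsilon\leq\varepsilon_0$.
\end{theorem}

\begin{proof}
Multiplying all rewards by a constant, we may assume that $\mu<1<\alpha$. By Theorem~\ref{th-values}, we can fix $\eta$ and $R_0$ so that every member of the family satisfies Assumption~\ref{ass}. The linear change of coordinates in that theorem is known to the algorithm and has no effect on the oracle. Let $m$ be the largest integer with $2\eta s^{2m}>\varepsilon$. For small $\varepsilon$, it is at least a positive constant times $\log(1/\varepsilon)$. No output is correct for both values of $\varsigma$.

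Draw the indices $a_k$, the masks $\varphi_{k,i}$ for $i\neq a_k$, and the bit $\varsigma$, uniformly and independently. Consider a valid algorithm making at most $Q$ calls. We answer its calls by a simulation which learns the parameters only through \emph{probes}.

The simulation has a current level $k$, initially $1$, and knows all the parameters of the previous levels. A probe of an index $i$ reports whether $i=a_k$. If not, it returns $\varphi_{k,i}$. If so, all the parameters of level $k$ are revealed, and the level is increased by one. No index is probed twice at the same level. The simulation \emph{halts} if it reaches level $m+1$.

\smallskip
\noindent\textit{Answering a call.}
A call $(z,w,\delta)$ is treated in rounds. Let $\varphi\in\M^I$ agree with the probes already made at the current level, and let $J\subset I$ with $|J|\leq q$. Denote by $\mathcal V(\varphi,J)$ the supremum of $z(x(0))+\int_0^\delta\ell+w(x(\delta))$ in $\Q_k(\varphi)$, over the arcs which visit only indices in $J$. These finitely many numbers are known to the simulation. In one round, it selects a pair maximizing $\mathcal V$ and probes the unprobed indices of $J$, stopping if it finds $a_k$. If $a_k\notin J$ and $\varphi_i=\varphi_{k,i}$ for all $i\in J$, it answers $\mathcal V(\varphi,J)$. Otherwise, it starts a new round.

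This answer is exact. The true value is at least $\mathcal V(\varphi,J)$ by Proposition~\ref{prop-arcs}(i). It is at most the maximum of $\mathcal V$ by Proposition~\ref{prop-arcs}(ii), since $a_k$ has not been probed.

For a call $(x,u)$, a round probes the at most $q$ indices with $y_k\in Z_i^3$, and none if $r=0$. If $a_k$ is not among them, the first part of the proof of Proposition~\ref{prop-arcs} shows that the answer is determined.

\smallskip
\noindent\textit{Counting the probes.}
Given the past and the event $a_k\notin J$, the unprobed masks in $J$ are independent and uniform. So, with conditional probability at least $|\M|^{-q}$, a round answers the call or increases the level. There are at most $Q+m$ rounds of these two kinds. The expected number of probes is therefore at most $q|\M|^q(Q+m)$.

Let $N_k$ be the number of probes needed to find $a_k$. To define it in all cases, continue probing in an arbitrary order after the algorithm has stopped. Since $a_k$ is always uniform among the unprobed indices, $N_k$ is uniform on $\{1,\dots,|I|\}$. If $\sum_kN_k\leq m|I|/20$, then at least $m/2$ of the $N_k$ are at most $|I|/10$. By Markov's inequality, this has probability at most $1/5$. A second application of Markov's inequality gives
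\begin{equation}\label{halt}
\mathbb P(\text{halt})\leq\frac15+\frac{20\,q|\M|^q(Q+m)}{m|I|}.
\end{equation}

The simulation is independent of $\varsigma$. If it does not halt, it reproduces the output of the algorithm. Hence the probability of success is at most $\frac12+\frac12\mathbb P(\text{halt})$, and so $\mathbb P(\text{halt})\geq1/3$. By \eqref{halt},
\[
Q\geq m\Big(\frac{|I|}{150\,q|\M|^q}-1\Big).
\]
Here $q$ and $|\M|$ are constants, and $|I|$ grows exponentially with $d$ by \eqref{code}.
\end{proof}

We finally show that this bound has the right form. The method below follows the coarse-to-fine scheme of \cite{AGL23}. It refines an estimate of the adjoint state together with the estimate of the trajectory.

\begin{theorem}\label{th-upper}
For all $R,\mu,\alpha,\bar\delta$, there is $C_2>1$ such that
\[
\mathcal C(d,\varepsilon)\leq C_2^d\log(1/\varepsilon)\qquad(d\geq1,\ \varepsilon\leq1/2).
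\]
The bound is achieved by a deterministic algorithm whose basis and test functions are strongly concave quadratics with one common Hessian.
\end{theorem}

\begin{proof}
This proof does not use the notation of the construction, and $O(\cdot)$ now hides constants depending only on $R,\mu,\alpha,\bar\delta$. Let $N=\lceil T/\bar\delta\rceil$ and $\delta=T/N$. Write $A_k=\vf^{k\delta}$, $B_k=\vb^{k\delta}$ and $F_k=A_k+B_k$, and let $x_k^*$ be the point of the optimal trajectory at time $k\delta$.

A function which is concave and $\alpha$-semiconvex on an open convex set has an $\alpha$-Lipschitz gradient \cite[Cor.~3.3.8]{CS04}. This applies to $A_k$ and $B_k$, whose gradients extend continuously to $X$. Since $x_k^*$ is an interior maximizer of $F_k$, we have $p_k^*:=\nabla B_k(x_k^*)=-\nabla A_k(x_k^*)$, and
\begin{equation}\label{growth}
\mu|x-x_k^*|^2\leq v^*-F_k(x)\leq\alpha|x-x_k^*|^2 .
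\end{equation}

Suppose that we know $H\leq R$ and vectors $\hat x_k,\hat p_k$ such that $|\hat x_k-x_k^*|\leq H$ and $|\hat p_k-p_k^*|\leq H$ for all $k$. Initially, take $H=R$, any $\hat x_k\in X$, and $\hat p_k=0$. We show how to halve $H$, using a large parameter $c\geq\max(1,\alpha)$.

\smallskip
\noindent\textit{Step 1. Propagation.}
Let $Y_k$ be a maximal $(H/c)$-separated subset of $\{x\in X\mid|x-\hat x_k|\leq2H\}$. It has at most $(1+4c)^d$ points. For $y\in Y_k$ and $y'\in Y_{k+1}$, ask the oracle for
\[
\mathsf K_k(y,y')=\big\langle-\hat p_k\cdot x-c|x-y|^2,\ S^\delta[\hat p_{k+1}\cdot x-c|x-y'|^2]\big\rangle .
\]
Put $\bar A_k(x)=A_k(x)+\hat p_k\cdot x$ and $\bar B_k(x)=B_k(x)-\hat p_k\cdot x$. Starting from the known functions $\mathsf a_0=\bar A_0$ and $\mathsf b_N=\bar B_N$, compute
\[
\mathsf a_{k+1}(y')=\max_{y\in Y_k}\{\mathsf a_k(y)+\mathsf K_k(y,y')\},\qquad
\mathsf b_k(y)=\max_{y'\in Y_{k+1}}\{\mathsf K_k(y,y')+\mathsf b_{k+1}(y')\}.
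\]

On $Y_k$, the gradient of $\bar B_k$ is $O(H)$. So, for $y\in Y_k$ and $x\in X$,
\[
|\bar B_k(x)-\bar B_k(y)|\leq O(H)|x-y|+\tfrac\alpha2|x-y|^2\leq c|x-y|^2+O(H^2/c).
\]
The running reward of one time step from $x$ to $x'$ is at most $B_k(x)-B_{k+1}(x')$. Hence $\mathsf K_k(y,y')\leq\bar B_k(y)-\bar B_{k+1}(y')+O(H^2/c)$. The same reasoning applies to $\bar A_k$, and induction gives
\begin{equation}\label{approx}
\mathsf a_k\leq\bar A_k+O(H^2/c),\qquad\mathsf b_k\leq\bar B_k+O(H^2/c)\qquad\text{on }Y_k .
\end{equation}

Now let $y\in Y_k$ satisfy $v^*-F_k(y)<\mu H^2$. Take a trajectory through $y$ at time $k\delta$, with total reward arbitrarily close to $F_k(y)$. By \eqref{growth}, it is within $H$ of $x_j^*$ at every time $j\delta$, hence within $H/c$ of a point of $Y_j$. Using these points in the two recursions loses $O(H^2/c)$. So, at such a point $y$, both relations in \eqref{approx} are equalities up to $O(H^2/c)$.

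\smallskip
\noindent\textit{Step 2. New states.}
Let $\hat x_k'$ maximize $\mathsf a_k+\mathsf b_k$ on $Y_k$. We apply \eqref{approx} at $\hat x_k'$, and the equalities at the point of $Y_k$ closest to $x_k^*$. With \eqref{growth}, this yields
\begin{equation}\label{new}
\max_{Y_k}(\mathsf a_k+\mathsf b_k)=v^*+O(H^2/c),\qquad|\hat x_k'-x_k^*|=O(H/\sqrt c).
\end{equation}

\smallskip
\noindent\textit{Step 3. New adjoint states.}
Let $\mathcal B$ be the ball with center $\hat x_k'$ and radius $H/\sqrt c$. For large $c$, it lies in $X$ by Assumption~\ref{ass}(iii), it lies within $2H$ of $\hat x_k$, and $v^*-F_k<\mu H^2$ on it. Choose $p$ minimizing
\[
\max_{y\in Y_k\cap\mathcal B}\big|\mathsf b_k(y)-\mathsf b_k(\hat x_k')-p\cdot(y-\hat x_k')\big|,
\]
and set $\hat p_k'=\hat p_k+p$. By Step~1, the vector $p_k^*-\hat p_k$ gives this maximum a value $O(H^2/c)$. Thus $\Delta=\hat p_k'-p_k^*$ satisfies $|\Delta\cdot(y-\hat x_k')|=O(H^2/c)$ on $Y_k\cap\mathcal B$. If $\Delta\neq0$, take $y$ within $H/c$ of $\hat x_k'+\frac{H}{2\sqrt c}\frac{\Delta}{|\Delta|}$. We obtain $|\Delta|=O(H/\sqrt c)$.

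Fix $c$, depending only on $R,\mu,\alpha,\bar\delta$, so large that both new errors are at most $H/2$. Each level uses at most $N(1+4c)^{2d}$ calls. By \eqref{new}, $O(\log(1/\varepsilon))$ levels give $v^*$ within $\varepsilon$.
\end{proof}

\section{Conclusion}

Under Assumption~\ref{ass}, with a large enough constant $R$ and a small enough constant $\bar\delta$, approximating the optimal value takes $e^{\Theta(d)}\log(1/\varepsilon)$ oracle calls for large $d$ and small $\varepsilon$. Multi-level refinement attains this order, and no choice of basis and test functions removes the exponential factor. A bound polynomial in $d$ therefore needs hypotheses beyond the strong concavity and semiconvexity of the two value functions, for instance on the smoothness of the Hamiltonian. Our constants $C_1$ and $C_2$ are far apart, and we have not determined how the best base depends on $\bar\delta$ and on $\alpha/\mu$.

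\end{document}
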